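\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\diver}{div}
\DeclareMathOperator{\poly}{poly}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\sd}{\mathbin{\triangle}}

\title{Low Recourse for Fair Max-Min Diversification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Fair Max-Min Diversification (FMMD) selects $k$ points of a metric space, with a prescribed
number from each of $m$ colors, so that the closest selected pair is as far apart as possible.
We ask how many selected points must be replaced when the input undergoes insertions and
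deletions, assuming that it always contains a feasible set. Known local-search algorithms
repair a solution by exchanges of size exponential in $m$, and some solutions admit no smaller
repair. We show that an online algorithm can avoid such solutions. We maintain a
$4$-approximation with $O(m^5)$ amortized replacements per update, independently of $k$, the
number of points, and the aspect ratio. We also maintain a $6$-approximation with
$O(m^5\log^3k)$ replacements in every update. Both algorithms are deterministic and always meet
the quotas exactly.

For overlapping colors with lower and upper bounds, we maintain a $5$-approximation with
$2^{O(m\log m)}$ amortized replacements, and we show that $2^{\Omega(m\log m)}$ can be
necessary. All these factors assume an exact solver for the static problem. With a static
$\beta$-approximation in its place, they are multiplied by $\beta$ and the bounds on
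replacements are unchanged.
\end{abstract}

\section{Introduction}

A diverse summary of a data set is rarely computed only once. Items arrive and disappear, and
the summary has to follow them. Replacing a selected item has a cost: a facility must be moved,
an example must be labeled, or a user sees a different list. The number of replacements per
update, called the \emph{recourse}, is well studied for clustering~\cite{LV17,LHG24,FS25}.

We study recourse for \emph{Fair Max-Min Diversification} (FMMD)~\cite{MMM21}, in which each
color has a quota and the objective is the smallest distance between two selected points.
Mahabadi, Narayanan, and Sivashankar~\cite{MNS26} recently gave a $6$-approximation for FMMD by
local search. Their key structural result holds for a correct guess of the optimum, after a
sparsification step. If a solution has a pair of points that are too close, it can be improved
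by exchanging at most $2^{m-1}$ points, however large the solution is. This suggests that a good
solution might be maintained with recourse depending only on $m$.

It also suggests an exponential dependence, since they note that the bound $2^{m-1}$ is tight.
Allowing a larger approximation factor $C$ does not make repairs smaller. Give color $j\in[m]$
the quota $2^{j-1}$. For $j\ge2$, let the selected points of color $j$ come in pairs at distance
$r$, and put an unselected point of color $j-1$ at the midpoint of each pair. Add one selected
point of color $1$ and $2^{m-1}$ unselected points of color $m$, and set all other distances to
$Cr$. The selected set is a $C$-approximation. If its point of color $1$ is deleted, then we must
take the midpoint of color $1$, hence both midpoints of color $2$, and so on. All $2^m-1$ points
change.

An online algorithm, however, chooses the solution that it will later have to repair. Can an
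adversary force it into such a position again and again, or is recourse polynomial in $m$
possible? We show that polynomial recourse is possible, even when the optimum changes by
arbitrary factors from one update to the next.

\subsection{Problem Formulation}

Let $(\mathcal X,d)$ be a metric space. The \emph{diversity} $\diver(T)$ of a finite set $T$ is
the smallest distance between two of its points, and is $\infty$ if $|T|\le1$. We call $T$
\emph{$\rho$-separated} if $\diver(T)\ge\rho$. We use the two constraint models
of~\cite{MNS26}. In both, the constraints are fixed and the solution size is $k\ge2$.

\paragraph{Exact quotas.}
Each point has one color in $[m]=\{1,\ldots,m\}$. A set is feasible if it has exactly $k_i$
points of each color $i$, and $k=\sum_ik_i$.

\paragraph{General case.}
Each point has a set of colors, called its \emph{profile}. A set is feasible if it has $k$ points
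and, for each $i\in[m]$, between $\ell_i$ and $u_i$ of them carry color $i$. Here
$0\le\ell_i\le u_i\le k$ are integers.

\paragraph{Updates.}
The input is a sequence of finite sets $X_0,X_1,\ldots\subseteq\mathcal X$ with
$|X_t\sd X_{t-1}|\le1$. \emph{We assume throughout that every $X_t$ contains a feasible set}, and
write $\OPT_t$ for the largest diversity of one. After seeing $X_0,\ldots,X_t$, the algorithm
outputs a feasible set $T_t\subseteq X_t$. It \emph{maintains a $C$-approximation} if
$\diver(T_t)\ge\OPT_t/C$ for every $t$. Its \emph{worst-case recourse} is at most $R$ if
$|T_t\setminus T_{t-1}|\le R$ for every $t\ge1$. Its \emph{amortized recourse} is at most $R$ if
$\sum_{t=1}^N|T_t\setminus T_{t-1}|\le RN$ for every $N$.

\subsection{Our Results}

Our algorithms use, as a black box, a deterministic $\beta$-approximation for the static problem
in the same model. If only recourse matters, exhaustive search gives $\beta=1$.

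\begin{enumerate}[label=(\roman*),leftmargin=*]
\item \emph{Exact quotas (Theorem~\ref{thm:exact}).}
One can maintain a $4\beta$-approximation with amortized recourse $O(m^5)$.

\item \emph{General case (Theorem~\ref{thm:general}).}
One can maintain a $5\beta$-approximation with amortized recourse $2^{O(m\log m)}$.

\item \emph{Worst-case recourse (Theorem~\ref{thm:worst}).}
One can maintain a $6\beta$-approximation with worst-case recourse $O(m^5\log^3k)$ for exact
quotas, and $2^{O(m\log m)}\log^3k$ in the general case.

\item \emph{Lower bounds (Theorem~\ref{thm:lower}).}
For every approximation factor, some instances need amortized recourse $\Omega(m)$ for exact
quotas and $2^{\Omega(m\log m)}$ in the general case. A factor below $2$ needs $\Omega(k)$, even
with one color.
\end{enumerate}

Thus, as a function of $m$ alone and for any constant factor of at least $5$, the optimal
amortized recourse is $m^{\Theta(1)}$ for exact quotas and $m^{\Theta(m)}$ in the general case.

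The algorithms are deterministic, so the updates may be chosen adaptively. Suppose $|X_t|\le n$
for all $t$, and let $\tau$ be the number of possible profiles, which is $m$ or $2^m$. An update
makes at most $k$ calls to the static algorithm, on at most $n+k\tau$ points, and does
$\poly(n,\tau)$ other work. With the algorithms of~\cite{MNS26}, the factors in (i)--(iii) become
$24$, $30$, and $36$, with time $f(m)\poly(n)$ per update.

\subsection{Prior and Related Work}

FMMD was introduced by Moumoulidou et al.~\cite{MMM21}, and Addanki et al.~\cite{AMMM22} gave a
polynomial-time $(m+1)$-approximation. The work closest to ours is~\cite{MNS26}, whose repairs
have size $2^{m-1}$ for exact quotas and $2^{O(m^2)}$ in the general case. Ansari et
al.~\cite{AAB26} obtained a $4$-approximation for exact quotas and constant $m$, using repairs of
size less than $(2m+1)^m$. Both papers use the Steinitz lemma, and our Lemma~\ref{lem:blocks} is
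the sign-compatible decomposition of~\cite{MNS26} applied to simpler moves. Mestre et
al.~\cite{MTW26} gave a $4$-approximation in time $2^{O(k)}\poly(n)$ by adapting Haxell's
augmentation argument~\cite{Hax95}.

\medskip
For changing inputs, Wang et al.~\cite{WFML23} studied FMMD in the streaming and sliding-window
models. Pellizzoni et al.~\cite{PPP23} gave fully dynamic algorithms for diversity maximization
in doubling metrics. These works aim at small space or running time. We know of no earlier
recourse bound for FMMD beyond the trivial bound $k$.

\medskip
Lattanzi and Vassilvitskii~\cite{LV17} initiated the study of recourse in clustering. For
$k$-center without colors, \L\k{a}cki et al.~\cite{LHG24} and Forster and Skarlatos~\cite{FS25}
achieved constant approximation with constant worst-case recourse. D\"utting et al.~\cite{DFL26}
studied fully dynamic submodular maximization with bounded recourse under cardinality and
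matroid constraints. We use two general ideas from the dynamic literature. The first is a
hierarchy of solutions rebuilt at geometrically spaced rates, which goes back to Bentley and
Saxe~\cite{BS80} and was used for clustering by Bhattacharya et al.~\cite{BCG24}. The second is to
obtain worst-case recourse by moving gradually between solutions, as in Solomon and
Solomon~\cite{SS21}.

\subsection{Technical Overview}

We describe the exact-quota case with $\beta=1$.

\paragraph{Short repairs lose separation.}
Suppose that our solution $A$ and a target solution $S$ are both $2r$-separated. Pair the points
of $A$ and $S$ that are at distance less than $r$. This is a matching, so the change from $A$ to
$S$ splits into quota-preserving \emph{blocks} of at most $m$ replacements. A deleted point can
therefore be replaced at cost $m$. The result is only $r$-separated, so the step cannot be
repeated. Restoring the separation takes more blocks, which create more close pairs.

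\paragraph{Close pairs provide spare points.}
If $S$ is $3r$-separated, then only the \emph{unpaired} points of $A$ can come within $2r$ of an
added point. Such a point is at distance at least $r$ from all of $S$. After applying its block,
we can keep it as a spare. This gives a choice for each color. If the color has few unpaired
points, we remove them all, and it stays $2r$-separated. If it has many, we collect a reserve of
spares and \emph{retire} the color. Later repairs ignore a retired color, and any of its points
that they disturb is replaced from the reserve.

\paragraph{Nested frames.}
We call the outcome of this step a \emph{frame}. A frame that absorbs $D$ updates makes $O(mD)$
changes, and its reserve lasts for $\Omega(D/m^2)$ further updates. Those updates are handled by
smaller frames on the remaining colors. When a frame expires, we undo it and all later frames,
and rebuild from its parent. Undoing is what prevents the overheads of different frames from
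multiplying. At most $m$ frames hold reserves at any time.

\paragraph{Following the optimum.}
One insertion can increase the optimum by any factor. Each frame therefore aims at a relaxed
optimum in which a few points may be missing, and this bounds the true optimum for as long as its
reserve is in use. It remains to handle frames that retire nothing. We show that such a frame can
either be modified to retire a color, or is nearly correct at every larger scale. In the second
case it never needs to expire. This is why the amortized bound does not depend on $k$.

\paragraph{The general case and worst-case recourse.}
With overlapping colors we retire profiles, and the Steinitz lemma gives blocks of size
$2^{O(m\log m)}$. For worst-case recourse we compute frames ahead of time and carry out their
changes gradually. A gradual transition loses a factor of $2$ in separation, and there are
$O(\log k)$ transitions in progress at once. We schedule them so that the loss occurs only once.

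\section{Preliminaries}

Let $\Pi$ be the set of possible profiles and $\tau=|\Pi|$. For exact quotas, a profile is a
single color. For $b\in\Pi$, let $\chi_b(Z)$ be the number of elements of $Z$ with profile $b$.
We use the following parameters.
\[
\begin{array}{l|ccc}
 & \tau & \Lambda & \kappa\\ \hline
\text{exact quotas} & m & m & 1\\
\text{general case} & 2^m & (2m+3)^{m+1} & \Lambda
\end{array}
\qquad\qquad P=1500\,\kappa^2\Lambda\tau .
\]
We also use a constant $\alpha\in\{3,4,5\}$, which each later section fixes.

\subsection{Drafts}

A \emph{placeholder} is an artificial element with a profile in $\Pi$, at infinite distance from
everything else. Points of $\mathcal X$ are called \emph{real}. A \emph{draft} is a feasible set
of real points and placeholders, and it is \emph{over $X$} if its real points lie in $X$. When we
compare two drafts, we regard their placeholders as distinct. To \emph{erase} a real point is to
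replace it by a placeholder of the same profile. This preserves feasibility and does not decrease
diversity. For $I\subseteq\Pi$, the \emph{$I$-debt} of a draft is its number of placeholders with
profile in $I$.

Let $\OPT_t(q)$ be the largest diversity of a draft over $X_t$ with at most $q$ placeholders. It
is nondecreasing in $q$, finite for $q\le k-2$, and equal to $\OPT_t$ for $q=0$. Erasing the
points outside $X_s$ shows that
\begin{equation}
\label{eq:shift}
        \OPT_t(q)\le\OPT_s(q+|t-s|).
\end{equation}

\begin{lemma}
\label{lem:static}
For $0\le q\le k-2$, one call to the static algorithm gives a draft $S_t(q)$ over $X_t$ with at
most $q$ placeholders and diversity at least $\OPT_t(q)/\beta$.
\end{lemma}

\begin{proof}
Add $q$ clusters to $X_t$, each with one new point of every profile. Distances inside a cluster
are $\varepsilon$, where $0<\varepsilon<\diver(X_t)/\beta$. All other new distances equal the
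diameter of $X_t$. A draft with at most $q$ placeholders has at least two real points, so placing
its placeholders in distinct clusters preserves its diversity. The static algorithm therefore
returns a set of diversity at least $\OPT_t(q)/\beta>\varepsilon$. This set has at most one point
in each cluster, and we turn these points into placeholders.
\end{proof}

\subsection{Exchanges}

Let $w(p)\in\{0,1\}^{m+1}$ consist of a $1$ followed by the indicator vector of the profile of
$p$, and let $w(Z)=\sum_{p\in Z}w(p)$. A set $Z$ is feasible exactly when $w(Z)$ lies in a fixed
box.

Consider finite sets $A$ and $S$, and a matching between them that pairs every common element
with itself. The change from $A$ to $S$ consists of \emph{atoms}. An atom replaces an element of
$A$ by its partner, removes an unpaired element of $A$, or adds an unpaired element of $S$.

\begin{lemma}
\label{lem:blocks}
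Let $A$ and $S$ be drafts. The atoms can be partitioned into \emph{blocks}, each adding at most
$\Lambda$ and removing at most $\Lambda$ elements, with the following property. If $T$ is obtained
from $A$ by applying any set of blocks, then each coordinate of $w(T)$ lies between those of
$w(A)$ and $w(S)$. In particular, $T$ is feasible.

With $\Lambda=(2m+3)^{m+1}$, the statement about $w(T)$ holds for arbitrary finite sets $A,S$
whose elements carry vectors in $\{0,1\}^{m+1}$.
\end{lemma}

\begin{proof}
For exact quotas, view each atom as an arc on $\{0,1,\ldots,m\}$, from the color it removes to the
color it adds, where $0$ stands for no element. Since $A$ and $S$ have equal color counts, every
vertex has equal indegree and outdegree. Partition the arcs into simple cycles, and take these as
blocks.

In general, each atom changes $w$ by a vector in $\{-1,0,1\}^{m+1}$, and these vectors sum to
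$z=w(S)-w(A)$. For each coordinate $j$, append $|z_j|$ unit vectors in that coordinate, with sign
opposite to $z_j$. The Steinitz lemma~\cite{GS80} states that vectors in $\mathbb R^N$ with norm
at most $1$ and sum zero can be ordered so that every partial sum has norm at most $N$. Its proof
is constructive. With the $\ell_\infty$-norm, the partial sums form a closed walk on at most
$(2m+3)^{m+1}$ lattice points. Partition its steps into simple cycles, and let the atoms of each
cycle form a block. The effect of any set of blocks is minus the sum of some appended vectors, so
its $j$th coordinate lies between $0$ and $z_j$.
\end{proof}

If $A$ and $S$ are $2r$-separated drafts, we \emph{pair them at radius $r$} by matching $a\in A$
with $s\in S$ whenever $d(a,s)<r$. This is a matching by the triangle inequality. Applying any set
of its atoms to $A$ gives an $r$-separated set, because adding $s$ removes the only point of $A$
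that can be closer than $r$ to it.

\subsection{Frames}

A frame $F$ stores a set $I_F$ of \emph{active} profiles and a draft $A_F$. The \emph{root} frame
has $I_F=\Pi$, and its draft is obtained by erasing all points of $S_0(0)$. Every other frame has
a parent.

\begin{definition}[Frame]
\label{def:frame}
A frame $G$ with parent $F$ consists of a creation time $t_G$, an integer \emph{lifetime}
$e_G\ge0$, a real \emph{budget} $D_G\ge Pe_G$, a radius $r_G>0$, a set $I_G\subseteq I_F$, a draft
$A_G$ over $X_{t_G}$, and a \emph{reserve} $W_G\subseteq X_{t_G}$. It \emph{retires} the profiles
in $I_F\setminus I_G$, and it is \emph{retiring} if there is at least one.

Let $h_G=125\kappa\Lambda e_G$, and let $U_G$ consist of $W_G$ and the real points of $A_G$. The
points of $U_G\setminus A_F$ are \emph{new} in $G$. The real points of $A_F\setminus U_G$ are
\emph{dropped} by $G$. We require the following.
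\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item The draft $A_G$ is $2r_G$-separated, its real points have profiles in $I_G$, and its
$I_G$-debt is at most $2e_G$.
\item The set $U_G$ is $r_G$-separated, and $\alpha\beta r_G\ge\OPT_{t_G}(2e_G)$.
\item The reserve is a union of two $2r_G$-separated sets, and it contains only profiles that $G$
retires. For each such profile $b$, we have $\chi_b(W_G)\ge\chi_b(A_G)+h_G-2e_G$.
\item The number of new points, the number of dropped points, and
$\sum_b\max\{0,\chi_b(A_G)-\chi_b(A_F)\}$ are each at most $3\Lambda D_G$.
\end{enumerate}
\end{definition}

A placeholder of a retired profile is a position to be filled from the reserve. A placeholder of
an active profile is a position that later frames must fill. The choice of $P$ gives
\begin{equation}
\label{eq:h}
        12\kappa\tau h_G\le D_G.
\end{equation}

A \emph{chain} is a sequence of frames $F_0,\ldots,F_\nu$ in which $F_0$ is the root and each
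frame is the parent of the next. It is \emph{valid at time $t$} if $A_{F_\nu}$ is over $X_t$ and
every retiring frame $F_i$ satisfies
\begin{equation}
\label{eq:valid}
        0\le t-t_{F_i}\le e_{F_i},
        \qquad
        \sum_{j>i}D_{F_j}\le12\kappa e_{F_i}.
\end{equation}
A point of $W_{F_i}$ is \emph{live} if it lies in $X_t$ and is at distance at least $r_{F_i}$ from
every new point of every later frame. The \emph{pool} $Y$ consists of the live points and the real
points of $A_{F_\nu}$, so $Y\subseteq X_t$. A \emph{selection} is a subset of $Y$ with exactly
$\min\{\chi_b(Y),\chi_b(A_{F_\nu})\}$ points of each profile $b$.

\begin{lemma}
\label{lem:pool}
Consider a chain with $\nu\ge1$ that is valid at time $t$. Every selection is $\rho$-separated,
where $\rho$ is the smallest radius among $F_\nu$ and the retiring frames. If
$I_{F_\nu}=\varnothing$, then every selection is feasible.
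\end{lemma}

\begin{proof}
Let $p\in W_{F_i}$ be live, and let $p'\ne p$ lie in $U_{F_j}$ for some $j\ge i$. Tracing $p'$
back along the chain, we see that it lies in $U_{F_i}$ or is new in a frame after $F_i$. In both
cases $d(p,p')\ge r_{F_i}$. The remaining pairs of the pool lie in $A_{F_\nu}$, and (F1) applies.

Now let $F_i$ retire $b$, and put $e=e_{F_i}$. By (F4) and~\eqref{eq:valid}, the later frames have
at most $36\kappa\Lambda e$ new points, and they increase the count of $b$ by at most
$36\kappa\Lambda e$. By (F3), each new point is closer than $r_{F_i}$ to at most two points of
$W_{F_i}$. At most $e$ points of $W_{F_i}$ lie outside $X_t$. Hence
\[
        \chi_b(Y)\ge\chi_b(A_{F_i})+125\kappa\Lambda e-2e-72\kappa\Lambda e-e
        \ge\chi_b(A_{F_i})+36\kappa\Lambda e
        \ge\chi_b(A_{F_\nu}).
\]
If every profile is retired, a selection therefore has the same profile counts as the draft
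$A_{F_\nu}$.
\end{proof}

\begin{lemma}
\label{lem:switch}
Let $\mathcal C$ and $\mathcal C'$ be chains valid at times $t$ and $t'$. Let $D$ be the total
budget of the frames that belong to only one of them. For every selection $V$ of $\mathcal C$,
one can find a selection $V'$ of $\mathcal C'$ with $|V\sd V'|=O(\tau\Lambda D+|t-t'|)$.
\end{lemma}

\begin{proof}
Let $F$ be the last common frame, and call the frames after it \emph{private}. Let $Y,Y'$ be the
two pools. We claim that every $p\in Y\setminus Y'$ satisfies one of the following.
\begin{enumerate}[label=(\alph*)]
\item It lies outside $X_{t'}$.
\item It is new in, or dropped by, a private frame.
\item It lies in the reserve of a frame $H$ of $\mathcal C'$, at distance less than $r_H$ from a
new point of a private frame.
\end{enumerate}
Suppose that (a) and (b) fail. Then $p$ lies in the reserve of a common frame or in $A_F$. In the
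first case it is live in $\mathcal C$ but not in $\mathcal C'$, which gives (c). In the second
case, follow $p$ through the private frames of $\mathcal C'$. It is never dropped and does not lie
in the last draft, so it enters a reserve. It is not live there, which again gives (c).

A chain has at most $\tau$ retiring frames, so a new point accounts for at most $2\tau$ points in
(c). By (F4) and symmetry, $|Y\sd Y'|=O(\tau\Lambda D+|t-t'|)$. All drafts have size $k$, so (F4)
also shows that the profile counts of the two last drafts differ by at most $6\Lambda D$ in total.
The counts required of the two selections thus differ by at most $|Y\sd Y'|+6\Lambda D$. Start
from $V\cap Y'$, and add or remove points of each profile until its count is correct.
\end{proof}

\subsection{Building a Frame}

Fix a frame $F$, a time $t$, an integer $e\ge0$ with $2e\le k-2$, and a number $D\ge Pe$. A
\emph{seed} for $(F,t,e,D)$ is a draft $A$ over $X_t$, obtained from $A_F$ by erasures, that has
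$I_F$-debt at most $D$ and satisfies
\[
        \alpha\beta\diver(A)\ge2\,\OPT_t(2e).
\]
If $F$ is the root and $D\ge k$, then $A_F$ is a seed. If $F$ is not the root and
$\Delta=t-t_F\ge0$ satisfies
\begin{equation}
\label{eq:seed}
        2e+\Delta\le2e_F,
        \qquad
        D\ge\min\{k,\,2e_F+\Delta\},
\end{equation}
then erasing the points of $A_F$ outside $X_t$ gives a seed. This follows from (F1), (F2),
and~\eqref{eq:shift}.

\begin{lemma}
\label{lem:build}
From a seed for $(F,t,e,D)$ one can build a child $G$ of $F$ with creation time $t$, lifetime $e$,
and budget $D$. Moreover, $A_G$ is $(\alpha-2)r_G$-separated, the three quantities in
\emph{(F4)} are at most $3\Lambda D-\Lambda h_G$, and $I_G=\varnothing$ if $e=0$.
\end{lemma}

\begin{proof}
Let $A$ be the seed, put $h=125\kappa\Lambda e$, and set
\[
        r=r_G=\min\{\diver(S_t(2e))/\alpha,\ \diver(A)/2\}.
\]
Then $0<r<\infty$ and $\alpha\beta r\ge\OPT_t(2e)$. Let $S$ be $S_t(2e)$ with all points of
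profile outside $I_F$ erased. It is $\alpha r$-separated and has $I_F$-debt at most $2e$. Pair $A$
and $S$ at radius $r$, and form the blocks of Lemma~\ref{lem:blocks}.

\paragraph{The construction.}
Let $L\subseteq I_F$ be the set of profiles that have at least $h$ unpaired real points in $A$.
Mark the following elements of $A$:
\begin{itemize}
\item every placeholder with profile in $I_F$;
\item every unpaired real point with profile outside $L$;
\item for each $b\in L$, exactly $h$ unpaired real points of profile $b$, called \emph{spares}.
\end{itemize}
At most $D+\tau h$ elements are marked. Apply the blocks that remove them, and let $T$ be the
resulting draft. Set $I_G=I_F\setminus L$. Let $W_G$ consist of the spares and the real points of
$T$ with profile in $L$. Erase the latter points from $T$ to obtain $A_G$. If $e=0$, then $h=0$
and $L=I_F$.

\paragraph{Separation.}
A real point of $A_G$ either was added from $S$, or is a point of $A$ whose partner in $S$ was not
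added. Thus distinct real points of $A_G$ are closer than $r$ to distinct points of $S$, and $A_G$
is $(\alpha-2)r$-separated. If $s$ was added and $a$ was kept, with partner $s'$, then
\[
        d(a,s)\ge d(s',s)-d(a,s')>\alpha r-r\ge2r.
\]
Since $A$ and $S$ are $2r$-separated, so is $A_G$. The set $U_G$ is contained in the result of
applying the same atoms to $A$, except for the removals of the spares. It is therefore
$r$-separated.

\paragraph{Counts.}
Every placeholder of $T$ with profile in $I_F$ comes from $S$, so there are at most $2e$. This
completes (F1) and (F2). It also gives (F3), because $W_G\subseteq A\cup S$ and the spares are not
in $T$. Finally, at most $D$ points were erased to obtain $A$ from $A_F$, and we applied at most
$D+\tau h$ blocks. By~\eqref{eq:h}, each quantity in (F4) is at most
$D+\Lambda(D+\tau h)\le3\Lambda D-\Lambda h$.
\end{proof}

\section{Exact Quotas}
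\label{sec:exact}

\begin{theorem}[Exact quotas]
\label{thm:exact}
Given a static $\beta$-approximation for exact-quota FMMD, one can maintain a
$4\beta$-approximation with amortized recourse $O(m^5)$ on every update sequence in which each
$X_t$ contains a feasible set.
\end{theorem}

\subsection{Stable Frames}

A chain has at most $\tau$ retiring frames, so we can afford to rebuild each of them when its
lifetime ends. We arrange that the other frames remain useful indefinitely.

\begin{definition}[Stable frame]
A non-root frame $G$ is \emph{stable} if it retires nothing and, for every integer $q\ge0$, we can
erase points of $A_G$ to obtain a draft $A_G(q)$ with $I_G$-debt at most $\kappa(q+3\tau h_G)$ and
\[
        \alpha\beta\diver(A_G(q))\ge2\,\OPT_{t_G}(q).
\]
\end{definition}

\begin{lemma}
\label{lem:stable-exact}
For exact quotas and $\alpha=4$, from a seed for $(F,t,e,D)$ with $I_F\ne\varnothing$ one can
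build a child of $F$, with these parameters, that is retiring or stable.
\end{lemma}

\begin{proof}
Build $G$ by Lemma~\ref{lem:build}, and suppose that it retires nothing. Then $e\ge1$. Write
$I=I_G$, $r=r_G$, and $h=h_G\ge2e$. For each $q$, we either construct $A_G(q)$, or modify $G$ into
a retiring frame and stop.

For $q\ge k-1$, erase every real point. The debt is at most $k\le q+1$, and the diversity is
infinite. Now let $q\le k-2$ and $R=\diver(S_t(q))$. It suffices for $A_G(q)$ to have the required
debt and diversity at least $2R/\alpha$. If $R\le\alpha r$, take $A_G(q)=A_G$.

Suppose that $R>\alpha r$. Let $S$ be $S_t(q)$ with all points of profile outside $I$ erased, and
pair $A_G$ with $S$ at radius $r$. If some profile $b$ has at least $h$ unpaired real points in
$S$, we retire $b$. Its reserve consists of $h$ of these points and the real points of profile $b$
in $A_G$, which we then erase from $A_G$. The added points are at distance at least $r$ from all
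of $U_G$, and they increase the number of new points by at most $h$. So (F1)--(F4) hold, and we
stop.

Otherwise,
\begin{equation}
\label{eq:unpaired}
        \text{$S$ has at most $q+\tau h$ unpaired elements with profile in $I$.}
\end{equation}
Obtain $A_G(q)$ by erasing the unpaired real points of $A_G$. The remaining real points are closer
than $r$ to distinct points of $S$. As $\alpha\ge4$, we get
\[
        \diver(A_G(q))\ge R-2r\ge(1-2/\alpha)R\ge2R/\alpha.
\]

It remains to bound the debt, and only this step uses exact quotas. The $I$-debt of $A_G(q)$ is
the number of unpaired elements of $A_G$ with profile in $I$. The drafts $A_G$ and $S$ have equally
many elements with profile in $I$, and all paired elements are among them. By~\eqref{eq:unpaired},
the debt is at most $q+\tau h$.
\end{proof}

\subsection{Maintaining a Chain}

The next lemma applies to both constraint models.

\begin{lemma}
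\label{lem:schedule}
Suppose that from every seed for $(F,t,e,D)$ with $I_F\ne\varnothing$ one can build a retiring or
stable child of $F$ with these parameters. Then one can maintain an $\alpha\beta$-approximation
with amortized recourse $O(\tau^2\Lambda P)$.
\end{lemma}

\begin{proof}
We maintain a chain in which every non-root frame is retiring or stable. Initially it contains
only the root. Put $c_F=2e_F$ if $F$ is retiring and $c_F=D_F/2$ if $F$ is stable. In both cases
$c_F\le D_F/2$. At time $t$, do the following.
\begin{enumerate}
\item If some retiring frame $H$ has $t-t_H>e_H$, remove the first such frame and all frames after
it.
\item While the last frame $F$ has an active profile, append a retiring or stable child with
creation time $t$, budget
\[
        D=\begin{cases}
        k&\text{if $F$ is the root},\\
        \min\{k,\ c_F+4\kappa(t-t_F)\}&\text{otherwise},
        \end{cases}
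\]
and lifetime $e=\lfloor D/P\rfloor$.
\item Output a selection of the chain. For $t\ge1$, obtain it from $T_{t-1}$ by
Lemma~\ref{lem:switch}.
\end{enumerate}

\paragraph{Seeds exist.}
We have $2e\le k-2$, since $Pe\le k$ and $k\ge2$. The root supplies a seed because $D=k$. For any
other parent $F$, let $\Delta=t-t_F$. If $F$ is retiring, then $\Delta\le e_F$. Hence
$D\le6\kappa e_F$ and $2e\le e_F$, so~\eqref{eq:seed} holds.

If $F$ is stable, take $A_F(2e+\Delta)$ and erase its points outside $X_t$. Its diversity is large
enough by~\eqref{eq:shift}. By~\eqref{eq:h}, its debt is at most
\[
        \kappa(2e+\Delta+3\tau h_F)+\Delta
        \le2\kappa e+\tfrac12(c_F+4\kappa\Delta).
\]
If $D<k$, the right side equals $2\kappa e+D/2\le D$. If $D=k$, the debt is trivially at most $D$.

After the first frame appended at time $t$, each budget is at most half the previous one. A frame
with budget below $P$ has lifetime $0$, and Lemma~\ref{lem:build} lets it retire every remaining
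profile. So step 2 terminates.

\paragraph{Approximation.}
Let $F_i$ be a retiring frame of the resulting chain $F_0,\ldots,F_\nu$, and let
$\Sigma=\sum_{j>i}D_{F_j}$. We have $t-t_{F_i}\le e_{F_i}$. Summing the definition of the budgets
gives
\[
        \Sigma\le2e_{F_i}+\Sigma/2+4\kappa(t-t_{F_i}),
\]
so $\Sigma\le12\kappa e_{F_i}$. The last frame is retiring and its draft has no real points. Thus
the chain is valid. By (F2) and~\eqref{eq:shift}, every retiring frame $F$ has
$\alpha\beta r_F\ge\OPT_{t_F}(2e_F)\ge\OPT_t$. Lemma~\ref{lem:pool} shows that $T_t$ is feasible
and is an $\alpha\beta$-approximation.

\paragraph{Recourse.}
Let $t\ge1$. If step 1 removes nothing, the chain is unchanged and the recourse is $O(1)$.
Otherwise, let $H$ be the first removed frame and put $a=t-t_H\ge e_H+1$. Then $D_H<Pa$. The chain
was valid at time $t-1$, so the removed frames have total budget at most $D_H+12\kappa e_H$. The
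first appended frame has the same parent as $H$, so its budget is at most $D_H+4\kappa a$. All
appended frames together have at most twice that budget. By Lemma~\ref{lem:switch}, the recourse
is $O(\tau\Lambda Pa)$.

Charge $O(\tau\Lambda P)$ to each of the $a$ times $t_H,\ldots,t-1$, at which $H$ was a retiring
frame of the chain. Each time is charged by at most $\tau$ frames. The first $N$ updates therefore
have total recourse $O(\tau^2\Lambda PN)$.
\end{proof}

The frames before the parent of the first retiring frame are never used again, so only $\poly(k)$
frames need to be stored.

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Combine Lemmas~\ref{lem:stable-exact} and~\ref{lem:schedule} with $\alpha=4$. Here
$\tau=\Lambda=m$ and $P=O(m^2)$.
\end{proof}

\section{General Case}

\begin{theorem}[General case]
\label{thm:general}
Given a static $\beta$-approximation for FMMD with overlapping colors and lower and upper bounds,
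one can maintain a $5\beta$-approximation with amortized recourse $2^{O(m\log m)}$ on every update
sequence in which each $X_t$ contains a feasible set.
\end{theorem}

Only the last step of Lemma~\ref{lem:stable-exact} fails in this model. A better draft may use far
fewer points of active profiles than ours does, and so leave many of our points unpaired. We show
that these points can then be turned into spares.

\begin{lemma}
\label{lem:stable-general}
In the general case with $\alpha=5$, from a seed for $(F,t,e,D)$ with $I_F\ne\varnothing$ one can
build a child of $F$, with these parameters, that is retiring or stable.
\end{lemma}

\begin{proof}
Follow the proof of Lemma~\ref{lem:stable-exact} up to its last paragraph. We have paired $A_G$
with $S$ at radius $r$, and~\eqref{eq:unpaired} holds. We must retire a profile or bound the debt
of $A_G(q)$. By Lemma~\ref{lem:build}, $A_G$ is now $3r$-separated.

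Form the blocks of Lemma~\ref{lem:blocks} for this pairing. Call a block \emph{good} if it adds no
unpaired element with profile in $I$. At most $q+\tau h$ blocks are not good.

Suppose that, for some profile $b$, the good blocks remove at least $h$ unpaired real points of
profile $b$. Choose $h$ of them as spares and apply their blocks, obtaining a draft $T$. Its
$I$-debt is at most $2e$, because good blocks add no placeholder with profile in $I$. Each added
real point is closer than $r$ to a removed point of $A_G$, and hence farther than $2r$ from every
kept point. Thus $T$ is $2r$-separated.

Retire $b$, with a reserve consisting of the spares and the real points of profile $b$ in $T$. The
draft of the modified frame is $T$ with the latter points erased, and (F1) holds. The union of $T$
and the spares is obtained from $A_G$ by applying atoms, which gives (F2). The reserve lies in
$A_G\cup S$ and has at least $\chi_b(T)-2e+h$ points, which gives (F3). We applied at most $h$
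blocks, so each quantity in (F4) grew by at most $\Lambda h$. We have a retiring frame.

If there is no such profile, then the good blocks remove at most $\tau h$ unpaired real points.
The $I$-debt of $A_G(q)$ is therefore at most
\[
        2e+\tau h+\Lambda(q+\tau h)\le\Lambda(q+3\tau h).
\]
This is the required bound, since $\kappa=\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Combine Lemmas~\ref{lem:stable-general} and~\ref{lem:schedule} with $\alpha=5$. The recourse is
$O(\tau^3\Lambda^4)=2^{O(m\log m)}$.
\end{proof}

\section{Worst-case Recourse}

\begin{theorem}[Worst-case recourse]
\label{thm:worst}
In either model, given a static $\beta$-approximation, one can maintain a $6\beta$-approximation
on every update sequence in which each $X_t$ contains a feasible set. The worst-case recourse is
$O(m^5\log^3k)$ for exact quotas and $2^{O(m\log m)}\log^3k$ in the general case.
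\end{theorem}

In this section $\alpha=3$. We first construct $3\beta$-approximate solutions $V_t$ whose large
changes are known well in advance. We then spread these changes over time.

\subsection{Forecasts}

A \emph{dyadic interval} is a set of times $Q=[i2^j,(i+1)2^j)$, where $i,j\ge0$ are integers. Let
$\widehat Q$ be the dyadic interval of twice the length that contains $Q$.

\begin{lemma}
\label{lem:forecast}
There are integers $1\le J\le\log_2k$ and $K=O(\tau\Lambda P)$ for which one can compute a set
$V_Q$ of real points for every dyadic interval $Q$ with $|Q|\le2^J$, such that:
\begin{enumerate}[label=(\alph*)]
\item $V_Q$ is known at time $\max\{0,\min Q-|Q|+1\}$.
\item $V_t:=V_{\{t\}}$ is a feasible subset of $X_t$, and $V_Q=\varnothing$ if $|Q|=2^J$.
\item $3\beta\diver(V_Q)\ge\OPT_t$ for every $t\in Q$. If $|Q|\ge2$, this also holds for the $|Q|$
times following $Q$.
\item If $|Q|<2^J$, then $C_Q:=V_Q\sd V_{\widehat Q}$ has at most $K|Q|$ points.
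\end{enumerate}
\end{lemma}

\begin{proof}
Put $X_t=X_0$ for $t<0$. Let $B$ be the least power of two that is at least $P$. Let $g^*$ be the
largest of $B,B^2,\ldots$ with $6g^*\le k-2$, or $1$ if there is none. Define $J$ by $2^J=2g^*$.

For each dyadic interval $Q$ of length $g\in\{1,B,\ldots,g^*\}$, use Lemma~\ref{lem:build} to
build a frame $G_Q$ with
\[
        t=\min Q-g+1,\qquad D=8Bg,\qquad
        e=\begin{cases}3g&\text{if }g>1,\\0&\text{if }g=1.\end{cases}
\]
Note that $D\ge Pe$ and $2e\le k-2$. If $g=g^*$, the parent is the root, and a seed exists because
$k\le6Bg^*+1\le D$. Otherwise the parent $F$ is the frame of the enclosing interval of length $Bg$.
Then $e_F=3Bg$ and $0\le t-t_F\le2Bg$, so~\eqref{eq:seed} holds.

The chain ending in $G_Q$ is valid at the creation time of $G_Q$. Indeed, an ancestor whose
interval has length $g'>g$ has lifetime $3g'$ and age at most $2g'$, and the later budgets sum to at
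most $16g'$. Let $V_Q$ be a selection of this chain at that time. Obtain it by
Lemma~\ref{lem:switch} from the selection chosen for the parent, which for the root is empty. The
two differ in $O(\tau\Lambda Pg)$ points. Set $V_Q=\varnothing$ for $|Q|=2^J$, and
$V_Q=V_{\widehat Q}$ for all other lengths. This gives (a) and (d).

Frames of lifetime $0$ have no active profile, so Lemma~\ref{lem:pool} gives (b). It suffices to
check (c) when $G_Q$ is defined. For each time $t$ named in (c), every non-root frame $F$ in the
chain of $G_Q$ has $0\le t-t_F\le e_F$. By (F2) and~\eqref{eq:shift}, $3\beta r_F\ge\OPT_t$. Now
Lemma~\ref{lem:pool} gives (c).
\end{proof}

We will need $w(V_t)$ to be independent of $t$. This is automatic for exact quotas. In the general
case, create an ordered list of $u_i-\ell_i$ \emph{tokens} for each color $i$. The vector of such a
token has a $1$ in the coordinate of color $i$, and $0$ in every other coordinate, including the
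cardinality coordinate. If $A_{G_Q}$ has $x_i$ elements carrying color $i$, add the first $u_i-x_i$
tokens of that color to $V_Q$ and to the sets copied from it. Now $w(V_t)=(k,u_1,\ldots,u_m)$ for
every $t$. The real points of any set with this vector form a feasible set.

Property (d) still holds with $K=O(\tau\Lambda P)$. Between a frame of budget $D$ and a non-root
parent, at most $3m\Lambda D$ tokens change, by (F4). For a child of the root, at most $mk\le mD$
tokens are added. Tokens are never deleted, are ignored in all statements about distances, and are
omitted from the output.

\subsection{Postponing Exchanges}

At each time $s\ge1$, match a real point $y\in V_{s-1}$ with a real point $z\in V_s$ if $z$ is the
unique nearest point to $y$ in $V_s$, and $y$ is the unique nearest point to $z$ in $V_{s-1}$. This
matches common real points with themselves, and we do the same for common tokens. Form the blocks
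of Lemma~\ref{lem:blocks}, and discard the atoms that replace an element by itself. We call the
nonempty blocks that remain the \emph{blocks of $s$}. Each has \emph{outgoing} elements in
$V_{s-1}\setminus V_s$ and \emph{incoming} elements in $V_s\setminus V_{s-1}$, and it leaves $w$
unchanged.

A block is \emph{pending} until we \emph{execute} it. After the executions at time $t$, the output
$T_t$ is obtained from $V_t$ by removing the incoming elements of all pending blocks and adding
their outgoing elements.

Let $g_s$ be the largest power of two that divides $s$ and is at most $2^{J-1}$. We say that $s$ is
\emph{open} at the times in $[s,s+g_s)$. For each power of two $g\le g_s$, put
\[
        Q^-_{s,g}=[s-g,s),\qquad Q^+_{s,g}=[s,s+g),
\]
and write $V^\pm_{s,g}$ for the sets that Lemma~\ref{lem:forecast} assigns to these intervals. To
\emph{clear an element $p$ for $s$} is to execute the pending blocks of $s$ that contain any of the
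following:
\begin{itemize}
\item the element $p$ itself;
\item for each $g$, the nearest point to $p$ in $V^-_{s,g}$;
\item for each $g$, the nearest point to $p'$ in $V^-_{s,g}$, where $p'$ is the nearest point to $p$
in $V^+_{s,g}$.
\end{itemize}
Ties are broken arbitrarily. A nearest point is omitted if $p$ is a token or a set involved has no
real point. One clearing executes at most $2J+1$ blocks. While $s$ is open, we clear elements for
$s$ on the following schedule.
\begin{enumerate}[label=(S\arabic*),leftmargin=*]
\item A deleted point is cleared at the time of its deletion.
\item For $Q=Q^\pm_{s,g}$, the set $C_Q$ is cleared at times $s,\ldots,s+g-1$.
\item For dyadic $Q\subseteq[s,s+g_s)$ with $\min Q>s$, the set $C_Q$ is cleared at times
$\min Q-|Q|+1,\ldots,\min Q$.
\end{enumerate}
In (S2) and (S3) we clear at most $K$ elements of $C_Q$ per step. By Lemma~\ref{lem:forecast}(a)
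and (d), each set is known when its clearing starts and is finished on time.

\begin{lemma}
\label{lem:cleared}
Suppose that a block of $s$ is pending after time $t$. Let $g$ be the least power of two greater
than $t-s+1$. Then $2\le g\le g_s$, and every element of
\[
        \bigl(V_{s-1}\sd V^-_{s,g}\bigr)\ \cup\ \bigcup_{t'=s}^{t}\bigl(V_{t'}\sd V^+_{s,g}\bigr)
\]
has been cleared for $s$.
\end{lemma}

\begin{proof}
If $t'\in Q$, then every element of $V_{t'}\sd V_Q$ lies in $C_{Q'}$ for some dyadic $Q'$ with
$t'\in Q'\subsetneq Q$. The dyadic intervals of length $2g_s$ that contain $s-1$ and $s$ either
coincide or both have length $2^J$, so they are assigned the same set. It follows that (S2) clears
all of $V_{s-1}\sd V_s$ by time $s+g_s-1$. As a block is still pending, $t-s+1<g_s$, and
$2\le g\le g_s$.

An element of the displayed set lies in $C_{Q'}$ for an interval $Q'$ of length at most
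$g/2\le t-s+1$ that contains a time in $[s-1,t]$. If $Q'$ contains $s-1$ or $s$, then (S2) has
cleared $C_{Q'}$ by time $t$. Otherwise $s<\min Q'\le t$, and (S3) has done so.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:worst}]
We verify the three requirements in turn.

\paragraph{Feasibility.}
Consider a block of $s$ that is pending after time $t$. None of its elements has been cleared for
$s$. By Lemma~\ref{lem:cleared}, its incoming elements lie in all of $V_s,\ldots,V_t$, and its
outgoing elements lie in none of them. In particular, no later block contains one of its elements,
so the pending blocks are pairwise disjoint. By (S1), its outgoing real points lie in $X_t$. Every
block leaves $w$ unchanged, so $w(T_t)=w(V_t)$. Hence the real points of $T_t$ form a feasible
subset of $X_t$.

\paragraph{Diversity.}
Let $\rho=\OPT_t/(6\beta)$, and suppose that distinct real points $y,z\in T_t$ have $d(y,z)<\rho$.
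Since $V_t$ is $2\rho$-separated, one of them is outgoing in a pending block. Name the points so
that $y$ is outgoing in a pending block of $s$, with $s$ as small as possible. Take $g$ from
Lemma~\ref{lem:cleared} and write $V^\pm=V^\pm_{s,g}$. Both sets are $2\rho$-separated by
Lemma~\ref{lem:forecast}(c). Below, ``cleared'' means cleared for $s$.

Every outgoing point of a pending block of $s$ lies in $V_{s-1}$ and has not been cleared, so it
lies in $V^-$. Thus $y\in V^-$, and $z$ cannot be such a point. By the choice of $s$, we have
$z\in V_{t'}$ for some $t'\in[s,t]$. The unique nearest point to $z$ in $V^-$ is $y$, so clearing
$z$ would have executed the block of $y$. Hence $z$ has not been cleared, and
Lemma~\ref{lem:cleared} gives $z\in V^+\cap V_s$.

We claim that $y$ and $z$ were matched at time $s$. Suppose that some $p\in V_s\setminus\{z\}$ has
$d(p,y)\le d(z,y)$. Then $d(p,z)<2\rho$, so $p\notin V^+$ and $p$ has been cleared. Its nearest
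point in $V^-$ is $y$, so the block of $y$ has been executed, a contradiction. Suppose next that
some $p\in V_{s-1}\setminus\{y\}$ has $d(p,z)\le d(y,z)$. Then $p\notin V^-$, so $p$ has been
cleared. Its nearest point in $V^+$ is $z$, whose nearest point in $V^-$ is $y$. This is the same
contradiction, and the claim follows.

Thus $z$ is incoming in the pending block of $y$, contrary to $z\in T_t$. We conclude that
$\diver(T_t)\ge\rho$.

\paragraph{Recourse.}
The indicator vector of $T_t$ is that of $V_0$ plus the changes made by all executed blocks. So
$|T_t\setminus T_{t-1}|$ is at most $\Lambda$ times the number of blocks executed at time $t$. At
most $J$ values of $s$ are open, one for each value of $g_s$. For each of them, at most three
intervals of each length are being cleared. The recourse is therefore at most
\[
        \Lambda\cdot J\cdot(3JK+1)\cdot(2J+1)=O(\tau\Lambda^2P\log^3k).
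\]
Substituting the parameters gives both bounds.
\end{proof}

\section{Lower Bounds}

\begin{theorem}[Lower bounds]
\label{thm:lower}
In each of the following settings there is an update sequence, with a feasible set at every time,
that forces the stated amortized recourse.
\begin{enumerate}[label=(\roman*)]
\item For exact quotas with $m\ge2$ and any $C\ge1$, a $C$-approximation needs $m/2$.
\item For $m=1$, any $k\ge2$, and any $C<2$, a $C$-approximation needs $k/2$.
\item In the general case, for a suitable $k$, feasibility alone needs $m^{(1/2-o(1))m}$.
\end{enumerate}
\end{theorem}

\begin{proof}
In each case $X_0$ contains disjoint nonempty sets $Z$ and $Z'$, and every acceptable output meets
$Z\cup Z'$ in exactly $Z$ or exactly $Z'$. Repeatedly delete a point of $Z$, reinsert it, delete a
point of $Z'$, and reinsert it. The output must alternate between $Z$ and $Z'$, so the amortized
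recourse is at least $(|Z|+|Z'|)/4$.

For (i), set all quotas to $1$. Let $Z=\{z_1,\ldots,z_m\}$ and $Z'=\{z_1',\ldots,z_m'\}$, where
$z_i$ has color $i$ and $z_i'$ has color $i+1$ modulo $m$. Put $d(z_i,z_i')=1/(2C)$, and let all
other distances be $1$. A $C$-approximation takes one point from each pair. If it takes $z_i'$,
then it must take $z_{i+1}'$. So it equals $Z$ or $Z'$.

For (ii), let $|Z|=|Z'|=k$, with distance $2$ inside each set and distance $1$ between them.

For (iii), we use a theorem of Alon and V\~u~\cite{AV97}: there is an invertible $N\times N$ matrix
$M$ with entries in $\{0,1\}$ whose inverse has an entry of absolute value $N^{(1/2-o(1))N}$. Take
$N=m-1$, and suppose that this entry lies in column $j$. Append the $j$th unit vector $f$ to $M$ as
a last column, obtaining $M'$. The integer kernel of $M'$ is generated by a single vector $v$,
which is a nonzero integer multiple of $(M^{-1}f,-1)$. Hence $\|v\|_1\ge m^{(1/2-o(1))m}$. Write
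$v=v^+-v^-$ for its positive and negative parts. Both are nonzero, since the columns of $M'$ are
nonnegative and nonzero.

Regard the columns of $M'$ as profiles on the first $m-1$ colors. Let $Z$ have $v_i^+$ points, and
$Z'$ have $v_i^-$ points, of the $i$th profile. For these colors, set both bounds to
$M'v^+=M'v^-$. Put $k=\|v\|_1$, and add $k$ points of profile $\{m\}$, with $\ell_m=0$ and $u_m=k$.
The counts $c$ that a feasible set takes from $Z\cup Z'$ satisfy $c=v^++\lambda v$ for an integer
$\lambda$, and $0\le c\le v^++v^-$. This forces $\lambda\in\{0,-1\}$, so the set meets $Z\cup Z'$
in $Z$ or in $Z'$.
\end{proof}

\section{Discussion}

For exact quotas, the optimal amortized recourse of a $4$-approximation lies between $\Omega(m)$
and $O(m^5)$. We do not know whether some constant factor is possible with recourse near-linear in
$m$. We also do not know whether recourse polynomial in $m$ is possible at factor $2$, the limit
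set by Theorem~\ref{thm:lower}. Our spares rely on a target that is $3r$-separated, so a factor
below $3$ would need another source of them.

Two further questions are whether the factor $\log^3k$ can be removed from the worst-case bound,
and whether small recourse can be combined with fast updates. Our algorithms solve static instances
on the whole current point set, and they do not improve the running time of static FMMD.

\end{document}
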